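\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\ph}{\varphi}
\newcommand{\bph}{\overline{\varphi}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ub}{\overline{\mathbf{u}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\yb}{\overline{y}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
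\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\uad}{\mathcal{U}_{\rm ad}}
\newcommand{\CP}{{\rm(}$\mathcal{CP}${\rm)}}

\title{A short proof of differentiability and optimality conditions
for a tumor growth model with hyperbolic relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Colli, Rocca and Sprekels proved Fr\'echet differentiability of the
control-to-state operator, and first-order necessary optimality conditions,
for a three-dimensional Cahn--Hilliard tumor growth system in which the
chemical potential is hyperbolically relaxed. We give a short proof of both
results. Taking the known well-posedness and a priori bound for the state
system as the starting point, we reduce them to one linear lemma. The lemma
holds because the principal part of the system and its transpose are
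triangular, so that only scalar heat and wave equations have to be solved.
The results cover regular potentials of class $C^3$. For singular potentials
they hold at every control whose phase variable stays away from the singular
values.
\end{abstract}

\section{Introduction}

Fix positive constants $\alpha,\tau,\chi,T$ and a bounded smooth domain
$\Omega\subset\R^3$. Write $Q:=\Omega\times(0,T)$ and
$\Sigma:=\partial\Omega\times(0,T)$, and let $\partial_{\bf n}$ be the outer
normal derivative. This note concerns the following problem.

\medskip\noindent
\CP\quad Minimize
\begin{equation}\label{cost}
\frac{b_1}2\int_Q|\ph-\widehat\ph_Q|^2
+\frac{b_2}2\int_\Omega|\ph(T)-\widehat\ph_\Omega|^2
+\frac{b_3}2\int_Q|\bu|^2+\kappa\,\cG(\bu)
\end{equation}
over the controls $\bu=(u_1,u_2)$ in a box $\uad$, where $(\mu,\ph,\sigma)$
solves
\begin{align}
&\alpha\dtt\mu+\dt\ph-\Delta\mu
 =P(\ph)(\sigma+\chi(1-\ph)-\mu)-\hh(\ph)u_1 &&\text{in }Q,\label{ss1}\\
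&\tau\dt\ph-\Delta\ph+F'(\ph)=\mu+\chi\sigma &&\text{in }Q,\label{ss2}\\
&\dt\sigma-\Delta\sigma+\chi\Delta\ph
 =-P(\ph)(\sigma+\chi(1-\ph)-\mu)+u_2 &&\text{in }Q,\label{ss3}\\
&\partial_{\bf n}\mu=\partial_{\bf n}\ph=\partial_{\bf n}\sigma=0
 &&\text{on }\Sigma,\label{ss4}\\
&\mu(0)=\mu_0,\quad\dt\mu(0)=\mu_0',\quad\ph(0)=\ph_0,\quad\sigma(0)=\sigma_0
 &&\text{in }\Omega.\label{ss5}
\end{align}

The system descends from the model of Hawkins-Daarud, van der Zee and Oden
\cite{HZO}. Here $\ph$ is the tumor phase, $\mu$ its chemical potential and
$\sigma$ a nutrient. The function $P$ describes proliferation, and $\hh$
confines the drug $u_1$ to the tumor, while $u_2$ is a source in the nutrient
equation. The convex term $\cG$, typically the $L^1$ norm, promotes sparse
controls. The double-well potential $F$ may be regular, like
$\frac14(1-s^2)^2$, or singular, like
$(1+s)\ln(1+s)+(1-s)\ln(1-s)-ks^2$ with $k>1$.

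Colli and Sprekels studied the relaxation term $\alpha\dtt\mu$ for the viscous
Cahn--Hilliard equation in \cite{CS1,CS2}. Colli, Rocca and Sprekels proved
that \eqref{ss1}--\eqref{ss5} is well posed in \cite{CRS1}, analyzed \CP\ in
\cite{CRS2}, and considered the limit $\alpha\searrow0$ for constant $P$ in
\cite{CRS3}. The main results of \cite{CRS2} are the Fr\'echet
differentiability of the control-to-state operator and the resulting
optimality conditions. Their proof treats four systems in turn: those for the
difference of two states, for the linearization, for the Taylor remainder and
for the adjoint state. Each has its own coupled energy estimates and Gronwall
argument, and two need a Faedo--Galerkin scheme. For related models with the
parabolic relaxation $\alpha\dt\mu$, a direct proof is given in \cite{CSS1},
and proofs by the implicit function theorem in \cite{ST,CSS2}. The latter also
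yield second derivatives for smoother nonlinearities. The argument of
\cite{ST} rests on one general linear lemma, proved by a Galerkin scheme and
maximum norm estimates for all three unknowns.

We reprove the main results of \cite{CRS2}, under the same hypotheses, as
Theorems~\ref{T:diff} and~\ref{T:opt}. The point is that all four systems have
the form
\[
\cL y=By+f,
\]
where $B$ is a matrix of functions in $L^\infty(0,T;L^3(\Omega))$ and $\cL$ is
the principal part of \eqref{ss1}--\eqref{ss3} or, after time reversal, its
transpose. Both operators are triangular up to a reordering of the unknowns.
They are inverted by solving one wave equation and two heat equations in
succession, and $B$ is then absorbed by a contraction. This is
Lemma~\ref{L:key}. Three applications of it give differentiability, and a
fourth gives the adjoint state. We need no approximation scheme, no energy
estimate for a coupled system, no implicit function theorem and no pointwise
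bound on $\mu$ or $\sigma$. From \cite{CRS1} we take, as \cite{CRS2} does, the
unique solvability of the state system and its a priori bound. The continuous
dependence estimate of \cite{CRS1} is not used.

The individual devices are classical, and the contribution is the reduction
just described. The weighted norm in the lemma is Bielecki's \cite{Bi}.
Writing an increment as an averaged Jacobian times the increment of the
argument goes back to Hadamard and Carath\'eodory; see \cite{ABD} for its use
with fixed points in Banach spaces. Time reversal of the adjoint equation and
the convexity arguments are standard in control theory \cite{Tr}, and the use
of a single general linear lemma has the precedent in \cite{ST} noted above.

Section~2 lists the assumptions and the quoted results. Section~3 proves the
main theorems for regular potentials. Section~4 transfers them to singular
potentials at controls with a separated state, which includes the three
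control scenarios of \cite{CRS2}. Section~5 recovers the sparsity criterion.
Throughout, we use H\"older's inequality and the embeddings
$H^1(\Omega)\subset L^6(\Omega)$ and
$H^2(\Omega)\subset W^{1,6}(\Omega)\subset C^0(\overline\Omega)$.

\section{General setting and the state system}

Set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and
$W:=\{v\in H^2(\Omega):\partial_{\bf n}v=0\}$. We write $\|\cdot\|$ for the
norm of $H$ and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ with $V$,
and use the same symbols for vectors. The operator $\Delta:V\to V^*$ is defined
by $\langle-\Delta v,w\rangle=\int_\Omega\nabla v\cdot\nabla w$, so it
incorporates the Neumann condition. The assumptions are those of \cite{CRS2}.

\begin{itemize}
\item[\bf(A1)] $\alpha,\tau,\chi>0$.
\item[\bf(A2)] $F=F_1+F_2$, where $F_2\in C^3(\R)$ and $F_2'$ is Lipschitz.
The function $F_1:\R\to[0,+\infty]$ is convex and lower semicontinuous, and
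$F_1(0)=0$. It is of class $C^3$ on an interval $(r_-,r_+)$ with
$-\infty\le r_-<0<r_+\le+\infty$, and $F_1'(s)\to\pm\infty$ as $s\to r_\pm$.
\item[\bf(A3)] $P,\hh\in C^2(\R)$ are nonnegative and bounded, and
$P,P',\hh,\hh'$ are Lipschitz.
\item[\bf(A4)] $\mu_0,\sigma_0\in V$, $\mu_0'\in H$, $\ph_0\in W$, and
$r_-<\ph_0<r_+$ on $\overline\Omega$.
\item[\bf(A5)] $b_1,b_2,\kappa\ge0$, $b_3>0$, $\widehat\ph_Q\in L^2(Q)$,
$\widehat\ph_\Omega\in V$, and $\cG:L^2(Q)^2\to[0,\infty)$ is convex and
continuous.
\item[\bf(A6)] $\uad=\{\bu\in L^\infty(Q)^2:
\underline u_i\le u_i\le\widehat u_i\text{ a.e. in }Q,\ i=1,2\}$, where
$\underline u_i,\widehat u_i\in L^\infty(Q)$ and
$\underline u_i\le\widehat u_i$.
\end{itemize}
We call $F$ \emph{regular} if $(r_-,r_+)=\R$. The control space is
$\cU:=L^\infty(Q)\times L^2(Q)$. For the states we use
\begin{align*}
\cW&:=H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V),\\
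\cP&:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W),\\
\cP^+&:=W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)
 \cap C^0(\overline Q),\\
\cX&:=\cW\times\cP^+\times\cP\ \subset\ \cY:=\cW\times\cP\times\cP .
\end{align*}
Let $\cY_0$ consist of the $y=(y_1,y_2,y_3)\in\cY$ with $y(0)=0$ and
$\dt y_1(0)=0$. Our $\cY$ embeds continuously in the space denoted by $\cY$ in
\cite{CRS2}, where the $H^2(0,T;V^*)$ norm is omitted.

\begin{theorem}[\cite{CRS1}]\label{T:state}
Assume {\bf(A1)}--{\bf(A4)}. For each $\bu\in\cU$, the system
\eqref{ss1}--\eqref{ss5} has exactly one solution
$\cS(\bu)=(\mu,\ph,\sigma)\in\cX$ with $r_-<\ph<r_+$ a.e. and
$F_1'(\ph)\in L^\infty(0,T;H)$. The operator $\cS$ maps bounded subsets of
$\cU$ to bounded subsets of $\cX$.
\end{theorem}

This is \cite[Thm.~2.2]{CRS1}, the bound being given by estimates
(2.30)--(2.34) in its proof. We say that a state is \emph{separated} if
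$r_-<\ph<r_+$ everywhere on $\overline Q$. The following sufficient condition
is needed only in Corollary~\ref{C:scen}.

\begin{theorem}[{\cite[Thm.~3.1, Rem.~3.2]{CRS1}}]\label{T:sep}
Assume {\bf(A1)}--{\bf(A4)}, and let $\mu_0\in W$, $\mu_0'\in V$ and
$\sigma_0\in L^\infty(\Omega)$. If $\bu\in\cU$ also belongs to
$L^2(0,T;V)\times L^\infty(0,T;H)$, then $\cS(\bu)$ is separated.
\end{theorem}

We also recall two textbook facts about the scalar operators
\[
D_1:=\alpha\dtt-\Delta,\qquad D_2:=\tau\dt-\Delta,\qquad D_3:=\dt-\Delta .
\]
\begin{itemize}
\item[\bf(W)] For $f\in L^2(Q)$, the problem $D_1v=f$, $v(0)=\dt v(0)=0$ has a
unique solution $v\in\cW$. It lies in $C^0([0,T];V)$, and
$\|v\|_{\cW}\le C\|f\|_{L^2(Q)}$. See \cite[Ch.~3, Sect.~8]{LM}.
\item[\bf(H)] For $i=2,3$, $f\in L^2(Q)$ and $v_0\in V$, the problem $D_iv=f$,
$v(0)=v_0$ has a unique solution $v\in\cP$, and
$\|v\|_{\cP}\le C(\|f\|_{L^2(Q)}+\|v_0\|_V)$. See \cite[Thm.~3.6]{Br}, combined
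with elliptic regularity.
\end{itemize}
Uniqueness holds on every interval $(0,t)$. Hence these solution operators are
\emph{causal}: the values of $v$ on $[0,t]$ do not depend on those of $f$ after
time $t$.

\section{The case of regular potentials}

In this section {\bf(A1)}--{\bf(A4)} hold and $F$ is regular, so
$F\in C^3(\R)$. Fix any $R>0$ and let $\cU_R$ be the open ball of radius $R$
about the origin in $\cU$. By Theorem~\ref{T:state}, there is $K_1$ with
$\|\cS(\bu)\|_{\cX}\le K_1$ on $\cU_R$. The letter $C$ denotes constants that
depend only on $R$ and the data.

With $y=(\mu,\ph,\sigma)$ and $\Pi(y):=P(\ph)(\sigma+\chi(1-\ph)-\mu)$, the
state equations read $Ly=N(y,\bu)$, where
\[
L:=\begin{pmatrix}D_1&\dt&0\\0&D_2&0\\0&\chi\Delta&D_3\end{pmatrix},
\qquad
N(y,\bu):=\begin{pmatrix}\Pi(y)-\hh(\ph)u_1\\ \mu+\chi\sigma-F'(\ph)\\
-\Pi(y)+u_2\end{pmatrix}.
\]
We use two pointwise properties of $N$. It is affine in the control:
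\begin{equation}\label{M}
N(y,\bu+\bh)-N(y,\bu)=M(\ph)\bh:=(-\hh(\ph)h_1,\,0,\,h_2).
\end{equation}
It is of class $C^2$ in $y\in\R^3$ and affine in $(\mu,\sigma)$, so that
\begin{equation}\label{growth}
|D_yN(y,\bu)|+|D_y^2N(y,\bu)|\le C(1+|y|)
\quad\text{if }|\ph|\le K_1\text{ and }|u_1|\le R .
\end{equation}

\subsection{The linearized system}

Let $L^\top$ be the matrix obtained from $L$ by exchanging rows and columns,
with the entries left unchanged.

\begin{lemma}\label{L:key}
Let $\cL\in\{L,L^\top\}$, and let $B$ be a $3\times3$ matrix of functions whose
norm in $L^\infty(0,T;L^3(\Omega))$ is at most $m$. For each $f\in L^2(Q)^3$
there is exactly one $y\in\cY_0$ with $\cL y=By+f$. It satisfies
$\|y\|_{\cY}\le C_m\|f\|_{L^2(Q)}$, where $C_m$ depends only on $m$ and
$\Omega,T,\alpha,\tau,\chi$.
\end{lemma}

\begin{proof}
First let $B=0$. Solve the three equations from left to right in the order
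\begin{align*}
&\cL=L: && D_2y_2=f_2, && D_1y_1=f_1-\dt y_2, && D_3y_3=f_3-\chi\Delta y_2;\\
&\cL=L^\top: && D_1y_1=f_1, && D_3y_3=f_3,
 && D_2y_2=f_2-\dt y_1-\chi\Delta y_3 .
\end{align*}
By {\bf(W)} and {\bf(H)}, each right-hand side is controlled in $L^2(Q)$ by the
preceding steps. So there is a unique solution $y=Kf$, and
$K:L^2(Q)^3\to\cY_0$ is linear, bounded and causal. Replacing $g$ by zero after
time $t$ gives $\|(Kg)(t)\|_V^2\le C\int_0^t\|g(s)\|^2ds$.

For general $B$, H\"older's inequality and $V\subset L^6(\Omega)$ now give a
constant $c=c(m)>0$ such that
\[
\|(BKg)(t)\|^2\le c\int_0^t\|g(s)\|^2\,ds\quad\text{for a.e. }t .
\]
Multiply by $e^{-4ct}$, integrate, and use Fubini's theorem:
\[
\int_0^Te^{-4ct}\|(BKg)(t)\|^2\,dt\le\frac14\int_0^Te^{-4cs}\|g(s)\|^2\,ds .
\]
Thus $BK$ has norm at most $\frac12$ for an equivalent norm on $L^2(Q)^3$.
Hence $g=BKg+f$ has a unique solution, and
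$\|g\|_{L^2(Q)}\le2e^{2cT}\|f\|_{L^2(Q)}$. Finally, $y\in\cY_0$ solves
$\cL y=By+f$ if and only if $y=Kg$ for this $g$.
\end{proof}

Now let $\ub\in\cU_R$ and
$\yb=(\overline\mu,\bph,\overline\sigma):=\cS(\ub)$. The Jacobian of $N$ along
this state is
\[
\Bb:=D_yN(\yb,\ub)=
\begin{pmatrix}
-P(\bph)&a-\hh'(\bph)\overline u_1&P(\bph)\\
1&-F''(\bph)&\chi\\
P(\bph)&-a&-P(\bph)
\end{pmatrix},
\]
where
$a:=P'(\bph)(\overline\sigma+\chi(1-\bph)-\overline\mu)-\chi P(\bph)$. The
linearized system for $z=(\eta,\psi,\xi)$ in the direction $\bh$, which is the
one of \cite[Sect.~3.1]{CRS2}, is
\begin{equation}\label{lin}
Lz=\Bb z+M(\bph)\bh,\qquad z\in\cY_0 .
\end{equation}
By \eqref{growth}, the norm of $\Bb$ in $L^\infty(0,T;L^6(\Omega))$ is at most
$C$. So Lemma~\ref{L:key} gives:

\begin{corollary}\label{C:lin}
For $\ub\in\cU_R$ and $\bh\in L^2(Q)^2$, problem \eqref{lin} has a unique
solution $z^{\bh}$. It is linear in $\bh$, and
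$\|z^{\bh}\|_{\cY}\le C\|\bh\|_{L^2(Q)}$.
\end{corollary}

\subsection{Differentiability of the control-to-state operator}

\begin{theorem}\label{T:diff}
Assume {\bf(A1)}--{\bf(A4)} with $F$ regular. Then $\cS:\cU\to\cY$ is Fr\'echet
differentiable at every $\ub\in\cU$, and $D\cS(\ub)\bh=z^{\bh}$. More
precisely, if $\ub$ and $\ub+\bh$ lie in $\cU_R$, then
\begin{align}
\|\cS(\ub+\bh)-\cS(\ub)\|_{\cY}&\le C\|\bh\|_{L^2(Q)},\label{lip}\\
\|\cS(\ub+\bh)-\cS(\ub)-z^{\bh}\|_{\cY}&\le C\|\bh\|_{\cU}^2 .\label{quad}
\end{align}
\end{theorem}

\begin{proof}
Put $y=(\mu,\ph,\sigma):=\cS(\ub+\bh)$ and $\delta:=y-\yb\in\cY_0$. Subtracting
the two state systems and using \eqref{M}, we get
\begin{equation}\label{secant}
L\delta=B_{\bh}\delta+M(\ph)\bh,\qquad
B_{\bh}:=\int_0^1D_yN(\yb+s\delta,\ub)\,ds .
\end{equation}
The function $\omega:=1+|\yb|+|y|$ has norm at most $C$ in
$L^\infty(0,T;L^6(\Omega))$. Since $|\bph|,|\ph|\le K_1$, inequality
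\eqref{growth} gives
\[
|B_{\bh}|\le C\omega,\qquad|B_{\bh}-\Bb|\le C\omega|\delta|
\qquad\text{a.e. in }Q .
\]
By the first bound, Lemma~\ref{L:key} applies to \eqref{secant} and yields
\eqref{lip}.

Next, subtract \eqref{lin} from \eqref{secant}. The remainder
$e:=\delta-z^{\bh}\in\cY_0$ solves
\[
Le=\Bb e+f,\qquad f:=(B_{\bh}-\Bb)\delta+(M(\ph)-M(\bph))\bh .
\]
Here $|f|\le C\omega|\delta|^2+C|\delta||h_1|$. A product of three functions in
$L^6(\Omega)$ lies in $H$, so Lemma~\ref{L:key} and \eqref{lip} give
\[
\|e\|_{\cY}\le C\|f\|_{L^2(Q)}
\le C\|\delta\|_{\cY}^2+C\|\delta\|_{\cY}\|h_1\|_{L^\infty(Q)}
\le C\|\bh\|_{\cU}^2 .
\]
This is \eqref{quad}. As $\bh\mapsto z^{\bh}$ is bounded and linear and $R$ is
arbitrary, the theorem follows.
\end{proof}

\subsection{First-order necessary optimality conditions}

We now assume {\bf(A5)} and {\bf(A6)} as well, and take $R$ so large that
$\uad\subset\cU_R$. The adjoint system for $\pi=(p,q,r)$ is
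\begin{align}
&\alpha\dtt p-\Delta p=q-P(\bph)(p-r),\label{adj1}\\
&-\tau\dt q-\Delta q-\dt p+\chi\Delta r
 =a(p-r)-\hh'(\bph)\overline u_1p-F''(\bph)q+b_1(\bph-\widehat\ph_Q),
 \label{adj2}\\
&-\dt r-\Delta r=\chi q+P(\bph)(p-r),\label{adj3}\\
&p(T)=\dt p(T)=r(T)=0,\qquad \tau q(T)=b_2(\bph(T)-\widehat\ph_\Omega).
 \label{adj4}
\end{align}
Let $L^*$ be $L^\top$ with $\dt$ replaced by $-\dt$, and put
$g:=(0,b_1(\bph-\widehat\ph_Q),0)$. Then \eqref{adj1}--\eqref{adj3} say that
$L^*\pi=\Bb^\top\pi+g$.

\begin{corollary}\label{C:adj}
For $\ub\in\cU_R$, the system \eqref{adj1}--\eqref{adj4} has a unique solution
$\pi\in\cY$, and $\|\pi\|_{\cY}\le C$.
\end{corollary}

\begin{proof}
Let a tilde denote the substitution $t\mapsto T-t$, which turns $L^*$ into
$L^\top$, and put $B:=\Bb^\top$. By {\bf(H)}, there is $v\in\cP$ with $D_2v=0$
and $\tau v(0)=b_2(\bph(T)-\widehat\ph_\Omega)\in V$. Then $w:=(0,v,0)$
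satisfies $L^\top w=0$. The adjoint system is therefore equivalent to
\[
y:=\widetilde\pi-w\in\cY_0,\qquad
L^\top y=\widetilde By+(\widetilde Bw+\widetilde g).
\]
The term in parentheses is bounded in $L^2(Q)^3$, so Lemma~\ref{L:key} applies.
\end{proof}

A control in $\uad$ is called \emph{locally optimal} if it minimizes the cost
over its intersection neighborhood $\uad\cap\mathcal O$ for some neighborhood
$\mathcal O$ of it in $L^\infty(Q)^2$. Local minimizers with respect to any
$L^s$ norm, $1\le s\le\infty$, have this property.

\begin{theorem}\label{T:opt}
Assume {\bf(A1)}--{\bf(A6)} with $F$ regular. Let $\ub\in\uad$ be locally
optimal for \CP, with adjoint state $(p,q,r)$, and put
$\bd=(d_1,d_2):=(-\hh(\bph)p,\,r)$. Then there is $\bl\in\partial\cG(\ub)$ such
that
\begin{equation}\label{VI}
\int_Q(\bd+\kappa\bl+b_3\ub)\cdot(\bu-\ub)\ge0\qquad\text{for all }\bu\in\uad .
\end{equation}
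\end{theorem}

\begin{proof}
Let $\bh\in\cU$ and $z=z^{\bh}=(\eta,\psi,\xi)$. Integration by parts, with the
initial values of $z$ and the terminal values of $\pi$, gives
\[
\int_0^T\langle Lz,\pi\rangle\,dt
=\int_0^T\langle L^*\pi,z\rangle\,dt+\tau\int_\Omega\psi(T)q(T).
\]
To justify the step
$\int_0^T\langle\dtt\eta,p\rangle=\int_0^T\langle\dtt p,\eta\rangle$, expand in
the Neumann eigenfunctions. They form an orthogonal basis of both $V$ and
$V^*$, and the coefficients of $\eta$ and $p$ belong to $H^2(0,T)$. Now insert
the equations for $z$ and $\pi$. The terms containing $\Bb$ cancel, and what
remains is
\begin{equation}\label{grad}
\int_Q\bd\cdot\bh=b_1\int_Q(\bph-\widehat\ph_Q)\psi
+b_2\int_\Omega(\bph(T)-\widehat\ph_\Omega)\psi(T).
\end{equation}
Let $j(\bu)$ be the sum of the first two terms of \eqref{cost}, evaluated at
$\cS(\bu)$. By Theorem~\ref{T:diff} and the chain rule, the right-hand side of
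\eqref{grad} is $Dj(\ub)\bh$.

Take $\bu\in\uad$ and compare the cost at $\ub$ with the cost at
$\ub+s(\bu-\ub)$. Using the convexity of $\cG$, dividing by $s$ and letting
$s\searrow0$, we obtain
\[
\int_Q(\bd+b_3\ub)\cdot(\bu-\ub)+\kappa\,(\cG(\bu)-\cG(\ub))\ge0 .
\]
So $\ub$ minimizes the continuous convex functional
$\bu\mapsto\int_Q(\bd+b_3\ub)\cdot\bu+\kappa\cG(\bu)$ over the closed convex set
$\uad\subset L^2(Q)^2$. A continuous convex functional is subdifferentiable,
and the subdifferential of its sum with an indicator function is the sum of the
subdifferentials \cite[Ch.~I, Sect.~5]{ET}. This gives \eqref{VI}.
\end{proof}

\begin{remark}
Inequality \eqref{VI} says that $\ub$ is the $L^2$ projection of
$-b_3^{-1}(\bd+\kappa\bl)$ onto $\uad$. That is,
\begin{equation}\label{proj}
\overline u_i=\max\bigl\{\underline u_i,\,
\min\{\widehat u_i,\,-b_3^{-1}(d_i+\kappa\lambda_i)\}\bigr\}
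\quad\text{a.e. in }Q,\quad i=1,2 .
\end{equation}
\end{remark}

\subsection{Additional regularity}

The proofs of the two main theorems are now complete. In \cite{CRS2}, the
Lipschitz estimate, the linearized state and the adjoint state are obtained in
smaller spaces. This regularity also follows from {\bf(W)} and {\bf(H)},
because the equations solved first in Lemma~\ref{L:key} gain one derivative.

\begin{proposition}\label{P:reg}
In \eqref{lip} and in Corollary~\ref{C:lin}, the space $\cY$ can be replaced by
$\cX$. The adjoint state of Corollary~\ref{C:adj} satisfies
\[
\|p\|_{W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W)}
+\|r\|_{\cP^+}\le C .
\]
In particular, $\|p\|_{L^\infty(Q)}+\|r\|_{L^\infty(Q)}\le C$.
\end{proposition}

\begin{proof}
The operator $\Lambda:=(I-\Delta)^{1/2}$ commutes with $D_i$ and is an
isomorphism from $V$ onto $H$ and from $W$ onto $V$. Suppose that $D_iv=f$ with
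zero initial data and $f\in L^\infty(0,T;V)$. By uniqueness, $v$ is
$\Lambda^{-1}$ applied to the solution with source $\Lambda f$. For $i=1$ this
gives $v\in W^{1,\infty}(0,T;V)\cap L^\infty(0,T;W)$, and then
$\dtt v\in L^\infty(0,T;H)$ by the equation. For $i=2,3$ it gives
$v\in H^1(0,T;V)\cap C^0([0,T];W)$, and then $\dt v\in L^\infty(0,T;H)$, so
$v\in\cP^+$. All these norms are at most $C\|f\|_{L^\infty(0,T;V)}$.

Apply this to the second rows of \eqref{lin} and \eqref{secant} and, after time
reversal, to \eqref{adj1} and \eqref{adj3}. Their right-hand sides are linear
combinations of the components of $z^{\bh}$, $\delta$ or $\pi$, which are
already controlled in $L^\infty(0,T;V)$. The only nonconstant coefficients are
\[
F''(\bph),\qquad\int_0^1F''(\bph+s(\ph-\bph))\,ds,\qquad P(\bph).
\]
They are bounded in $L^\infty(0,T;W^{1,6}(\Omega))$, because $F''$ and $P$ are
$C^1$ and $\ph,\bph$ are bounded in $L^\infty(0,T;W)$. Multiplication is
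continuous from $W^{1,6}(\Omega)\times V$ to $V$, and the assertions follow.
\end{proof}

\section{The case of singular potentials}

Now let $(r_-,r_+)$ be any interval allowed by {\bf(A2)}. Near a separated
state, the singularities of $F$ can be removed.

\begin{theorem}\label{T:sing}
Assume {\bf(A1)}--{\bf(A4)}, and let $\ub\in\cU$ have a separated state. Then
$\cS:\cU\to\cY$ is Fr\'echet differentiable at $\ub$, and $D\cS(\ub)\bh$ is the
unique solution of \eqref{lin}. If also {\bf(A5)} holds, the adjoint system is
uniquely solvable in $\cY$, its solution has the regularity stated in
Proposition~\ref{P:reg}, and \eqref{grad} is valid. If moreover {\bf(A6)} holds
and $\ub$ is locally optimal for \CP, then \eqref{VI} and \eqref{proj} hold for
some $\bl\in\partial\cG(\ub)$.
\end{theorem}

\begin{proof}
Choose a compact interval $I\subset(r_-,r_+)$ whose interior contains $0$ and
$\bph(\overline Q)$. Choose $\zeta\in C_c^\infty(r_-,r_+)$ with $0\le\zeta\le1$
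and $\zeta=1$ on $I$. Define $F_1^\circ\in C^3(\R)$ by
\[
(F_1^\circ)''=\zeta F_1''+1-\zeta,\qquad F_1^\circ(0)=(F_1^\circ)'(0)=0 .
\]
Then $F^\circ:=F_1^\circ+F_2$ is a regular potential satisfying {\bf(A2)}. It
equals $F$ on $I$, since $F_1(0)=F_1'(0)=0$. Let $\cS^\circ$ be its
control-to-state operator. By uniqueness, $\cS^\circ(\ub)=\cS(\ub)$. By
Proposition~\ref{P:reg}, the phase component of $\cS^\circ$ is continuous from
$\cU$ to $C^0(\overline Q)$, so it takes values in $I$ for all $\bu$ near $\ub$.
For these $\bu$, uniqueness gives $\cS^\circ(\bu)=\cS(\bu)$. The linearized and
adjoint systems at $\ub$ are the same for $F$ and $F^\circ$. Hence all the
assertions follow from Section~3 applied to $F^\circ$.
\end{proof}

In \cite[Sect.~4]{CRS2}, separation is enforced by restricting the form of
$u_1$. To cover these restrictions, let $E$ be $Q$ or $(0,T)$ and fix
$u^0\in L^\infty(Q)\cap L^2(0,T;V)$. Let $\cH:L^2(E)\to L^2(Q)$ be a bounded
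linear operator that maps $L^\infty(E)$ continuously into
$L^\infty(Q)\cap L^2(0,T;V)$. Consider the controls
\[
\bu(w):=(u^0+\cH w_1,\,w_2),
\]
where $w=(w_1,w_2)$ ranges over a box in $L^\infty(E)\times L^\infty(Q)$ with
bounded thresholds. The cost is
\[
j(\bu(w))+\frac{b_3}2\int_E|w_1|^2+\frac{b_3}2\int_Q|w_2|^2+\kappa\,\cG(w),
\]
where $\cG$ is now convex and continuous on $L^2(E)\times L^2(Q)$.

\begin{corollary}\label{C:scen}
Assume {\bf(A1)}--{\bf(A5)}, with $\cG$ as just described, and let the initial
data be as in Theorem~\ref{T:sep}. Let $\overline w$ be locally optimal with
respect to the $L^\infty$ norm, and let $\bph$ and $(p,q,r)$ correspond to
$\ub:=\bu(\overline w)$. Then there is
$(\lambda_1,\lambda_2)\in\partial\cG(\overline w)$ such that, for all admissible
$w$,
\[
\int_E\bigl(-\cH^*[\hh(\bph)p]+\kappa\lambda_1+b_3\overline w_1\bigr)
(w_1-\overline w_1)
+\int_Q(r+\kappa\lambda_2+b_3\overline w_2)(w_2-\overline w_2)\ge0 .
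\]
The analogue of \eqref{proj} holds with $d_1$ replaced by $\cH^*d_1$.
\end{corollary}

\begin{proof}
The state $\cS(\ub)$ is separated by Theorem~\ref{T:sep}. By
Theorem~\ref{T:sing}, \eqref{grad} and the chain rule, the derivative of
$w\mapsto j(\bu(w))$ at $\overline w$ is represented by $(\cH^*d_1,d_2)$. Now
repeat the last paragraph of the proof of Theorem~\ref{T:opt}.
\end{proof}

The three scenarios of \cite{CRS2} are the following special cases. The first
has $\cH=0$ and $w_1=0$. The second has $E=(0,T)$, $u^0=0$ and
$(\cH w_1)(x,t)=\widehat z(x)w_1(t)$ with $\widehat z\in L^\infty(\Omega)\cap V$,
so that $(\cH^*v)(t)=\int_\Omega\widehat z\,v(t)$. The third has $E=Q$.

\section{Some remarks on sparsity}

For completeness, we deduce the sparsity criterion of \cite[Sect.~5]{CRS2} by
the usual pointwise argument.

\begin{corollary}
Assume {\bf(A1)}--{\bf(A6)} with $\cG(\bu)=\int_Q(|u_1|+|u_2|)$ and constant
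thresholds $\underline u_i<0<\widehat u_i$. Let $\ub$ be locally optimal for
\CP\ with a separated state, which is automatic for regular $F$. Then, a.e. in
$Q$,
\[
\overline u_1=0\iff|\hh(\bph)p|\le\kappa,\qquad
\overline u_2=0\iff|r|\le\kappa .
\]
If $F$ is regular, there is $\widehat\kappa$ such that every locally optimal
control vanishes when $\kappa\ge\widehat\kappa$.
\end{corollary}

\begin{proof}
We have $|\lambda_i|\le1$, and $\lambda_i=\operatorname{sign}\overline u_i$
where $\overline u_i\ne0$. Where $\overline u_i=0$, formula \eqref{proj} gives
$d_i=-\kappa\lambda_i$, so $|d_i|\le\kappa$. Where $\overline u_i>0$, it gives
$d_i<-\kappa$, and where $\overline u_i<0$, it gives $d_i>\kappa$. This proves
the equivalences. For regular $F$, Proposition~\ref{P:reg} bounds
$\|\bd\|_{L^\infty(Q)}$ independently of $\ub\in\uad$ and of $\kappa$, which
gives the last assertion.
\end{proof}

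\end{document}
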